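# A Short Achievability Proof for Secrecy in the Multi-Way Untrusted Relay Channel with Compute-and-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L\ge 2$ single-antenna users who exchange confidential messages at a common rate through an honest but curious multi-antenna relay. The links are real, Gaussian, reciprocal, constant and known to all nodes. The main theorem of Richter, Scheunert, Engelmann and Jorswieck states that $L$ times the computation rate, minus the sum capacity of the multiple access channel (MAC), is an achievable sum rate under weak secrecy.

We give a short, self-contained proof of this theorem. Each user sends an integer vector on which two inner products are prescribed. One is a public check and the other is the message. A union bound gives reliability and a collision count gives secrecy. The proof needs no good lattices, no dithering, no compute-and-forward theorem and no decoding argument for the eavesdropper. It also yields strong secrecy at the same rate.

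## I. Introduction

In compute-and-forward, a relay decodes integer combinations of the transmitted codewords. Nazer and Gastpar [2] derived the achievable rates from the nested lattices of [3], [4], and Zhan et al. [5] treated receivers with several antennas. Such a relay never needs the individual messages, so one can try to keep them secret from it.

He and Yener [6] obtained strong secrecy against an untrusted relay by combining lattice codes with linear hashing. Vatedka et al. [7] achieved perfect and strong secrecy for each message in the two-way relay channel. Ren et al. [8] used scaled compute-and-forward on the two-hop channel. Hayashi et al. [9] combined linear codes with hashing for two users with fixed constellations, protecting each message separately.

Richter et al. [1] considered $L$ users, arbitrary channel gains and joint secrecy of all messages. Their Theorem 1 gives the weakly secure sum rate $LR_{\mathrm{CF}}-C$, where $R_{\mathrm{CF}}$ is the computation rate and $C$ is the MAC sum capacity. Their argument bins a dithered nested lattice code and invokes the compute-and-forward theorem. It also requires that the relay could decode all codewords if it were told the messages. We know of no other proof.

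In this work we prove that theorem, in the same model, by an elementary argument. It rests on one observation. The $L-1$ combinations decoded by the relay, together with any one codeword, determine all codewords. Two different codeword tuples that look alike to the relay therefore differ *at every user*. Separate hashes at the users then collide exactly as often as one joint hash, and a single second-moment computation proves secrecy. We also obtain strong secrecy, which [1] left for future work.

The techniques are known. Computing sums from a common linear check is due to Körner and Marton [10]. Computation rates were expressed as entropy differences by Padakandla and Pradhan [11], and the Gaussian rates were recovered in this way in [12], [13]. The second-moment computation is the proof of the leftover hash lemma [14], which has a distributed version in [15]. Linear hashing against a relay appears in [6], [9]. We turn an i.i.d. experiment into a code by the method of Yassaee et al. [16]. Our contribution is the way these are combined through the observation above, together with a matching downlink.

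Section II describes the model and the encoders. Section III describes relaying and decoding and states the theorem. Section IV treats a relay with one antenna. Section V compares the proof with that of [1], and Section VI concludes. The proof is in the Appendix.

### A. Notation

Logarithms are binary, $x'$ is the transpose of $x$, and $e_\ell$ is the $\ell$-th unit vector. We write $H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy and $\Delta$ for total variation distance. A quantity is *negligible* if it is $O(2^{-\kappa n})$ for some $\kappa>0$ as the block length $n$ grows.

## II. System Model

There are $L\ge2$ single-antenna users without direct links and a relay with $\eta$ antennas. All nodes are half-duplex and know the channel matrix $\mathsf H\in\mathbb R^{\eta\times L}$, whose columns are $\mathsf h_1,\dots,\mathsf h_L$. Communication takes $L$ phases of $n$ channel uses each. In the first phase user $\ell$ sends the row $X_\ell$ of $X\in\mathbb R^{L\times n}$, and the relay receives

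$$Y=\mathsf HX+Z .$$

In each later phase the relay sends some $X_r\in\mathbb R^{\eta\times n}$ computed from $Y$, and user $\ell$ receives $\mathsf h_\ell'X_r+Z_\ell$. All noise entries are independent $\mathcal N(0,1)$. The energy of each node in each phase is at most $nP$, where $P>0$.

The messages $W=(W_1,\dots,W_L)$ are independent and uniform on a set of size $q$. The encoders may use private randomness. A rate $R_s$ is *achievable with strong secrecy* if there are codes with $\liminf\frac1n\log q\ge R_s$ such that

$$\Pr(\text{some user decodes some message wrongly})\to0,\qquad I(W;Y)\to0 .$$

This implies the weak secrecy criterion of [1], namely that $\frac1nI(\mathcal W;Y)\to0$ for every subset $\mathcal W$ of the messages.

### A. Computation Rate

Let $A\in\mathbb Z^{(L-1)\times L}$ have rows $a_1',\dots,a_{L-1}'$. We call $A$ *admissible* if appending any one row $e_\ell'$ makes it nonsingular. This is the constraint imposed in [1]. The kernel of an admissible $A$ is a line, and it contains no nonzero vector with a zero entry. Hence

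$$\ker A=\mathbb Rc,\qquad c\in\mathbb Z^L,\qquad c_\ell\ne0\ \text{ for all }\ell. \tag{1}$$

In particular, $A$ has no zero column. As in [1], [5], put

$$R_{\mathrm{CF}}=\min_{1\le i\le L-1}\ \max_{b\in\mathbb R^\eta}\ \frac12\log\frac{P}{\|b\|^2+P\|\mathsf H'b-a_i\|^2}. \tag{2}$$

The inner maximum equals $-\frac12\log\big(a_i'(I+P\mathsf H'\mathsf H)^{-1}a_i\big)$. We use (2) only as a definition. Further, let

$$C=\tfrac12\log\det(I+P\mathsf H\mathsf H'),\qquad C_\ell=\tfrac12\log(1+P\|\mathsf h_\ell\|^2).$$

### B. Encoding

The code has public parameters $m\in\mathbb N$, $\epsilon>0$, primes $p,q$, column vectors $g\in\mathbb F_p^n$ and $f_1,\dots,f_L\in\mathbb F_q^n$, and $s\in\mathbb F_p^L$. They are chosen in the Appendix.

Let $\tau=(\tau_1,\dots,\tau_L)'$ have independent entries distributed as $\mathrm{Bin}(4m,\frac12)-2m$. These have mean $0$ and variance $m$. With $\gamma=\sqrt{P/(m+1)}$ and independent noise $z\sim\mathcal N(0,I)$, put

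$$\xi=\gamma\mathsf H\tau+z,\qquad \alpha=\max_iH(a_i'\tau\mid\xi),\qquad\beta=H(\tau\mid\xi).$$

In the *reference experiment*, whose law we denote by $\mathbb P$, the pair $(T,Y)$ consists of $n$ independent columns distributed as $(\tau,\xi)$. Each row $T_\ell$ of $T$ has a check and a label,

$$S_\ell=T_\ell\,g \bmod p,\qquad W_\ell=T_\ell f_\ell\bmod q .$$

The code runs this experiment in the opposite order. To send $w_\ell\in\mathbb F_q$, user $\ell$ draws $T_\ell$ from $\mathbb P(\,\cdot\mid S_\ell=s_\ell,\,W_\ell=w_\ell)$, or takes $T_\ell=0$ if that event has probability zero. It transmits $\gamma T_\ell$ if this meets the energy constraint, and transmits zero otherwise.

## III. SIMO Multi-Way Relay Channel

### A. Relay Strategy

For $t\in\{-2m,\dots,2m\}^{L\times n}$ write $\pi(t\mid y)=\mathbb P(T=t\mid Y=y)$. We call $(t,y)$ *typical* if, for all $\ell$ and $i$,

$$\gamma^2\|t_\ell\|^2\le nP, \tag{3}$$

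$$\mathbb P(a_i'T=a_i't\mid Y=y)\ge2^{-n(\alpha+\epsilon)}, \tag{4}$$

$$\pi(t\mid y)\le2^{-n(\beta-\epsilon)}. \tag{5}$$

The relay takes the lexicographically first $\tilde T$ such that $(\tilde T,Y)$ is typical and $\tilde Tg\equiv s\pmod p$. If there is none, it takes $\tilde T=0$. For each $j\ne\ell$ it sends to user $\ell$ the symbol

$$V_{\ell j}=(c_\ell\tilde T_j-c_j\tilde T_\ell)f_j\bmod q .$$

To do so, it divides each of the $L-1$ downlink phases into $L$ slots of length $\lfloor n/L\rfloor$. In slot $\ell$ it beamforms along $\mathsf h_\ell$ and sends one of the $L-1$ symbols meant for user $\ell$ with a point-to-point code.

### B. Decoding at the User Nodes

Suppose that $A\tilde T=AT$. By (1), the columns of $\tilde T-T$ are multiples of $c$, so $c_\ell\tilde T_j-c_j\tilde T_\ell=c_\ell T_j-c_jT_\ell$. User $\ell$ knows $T_\ell$. Provided $q>|c_\ell|$, it recovers the label of user $j$ as

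$$c_\ell^{-1}\big(V_{\ell j}+c_jT_\ell f_j\big)\equiv T_jf_j\pmod q. \tag{6}$$

### C. Achievable Secrecy Rate Region

**Theorem 1 (Achievable Secrecy Rate).** *In the model of Section II, let $\mathsf H\in\mathbb R^{\eta\times L}$ be arbitrary and let $A$ be admissible. Every $R_s\ge0$ with*

$$L R_s\le\max\Big\{0,\ LR_{\mathrm{CF}}-\tfrac12\log\det(I+P\mathsf H\mathsf H')\Big\}$$

*is achievable with strong secrecy, and hence with weak secrecy. If the inequality is strict, the error probability and $I(W;Y)$ can both be made negligible.*

Choosing $A$ to maximize $R_{\mathrm{CF}}$ gives [1, Theorem 1]. The proof is in the Appendix.

## IV. SISO and MISO Multi-Way Relay Channel

**Corollary 1.** *Modify the model so that the relay has one antenna and user $\ell$ has one or more antennas, with a nonzero reciprocal channel vector $\mathsf h_\ell$. Choose $0<P_\ell\le P$ and put $\tilde h_\ell=\sqrt{P_\ell}\,\|\mathsf h_\ell\|$. For admissible $A$, every $R_s\ge0$ with*

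$$LR_s\le\max\Big\{0,\ -\frac L2\max_i\log\Big(\|a_i\|^2-\frac{(\tilde h'a_i)^2}{1+\|\tilde h\|^2}\Big)-\frac12\log(1+\|\tilde h\|^2)\Big\}$$

*is achievable with strong secrecy.*

*Proof.* User $\ell$ scales its signal by $\sqrt{P_\ell/P}$, and it transmits and receives along $\mathsf h_\ell$. The uplink is then that of Theorem 1 with $\mathsf H=\tilde h'/\sqrt P$. The downlink gains are at least as large as for that matrix. ∎

## V. Discussion

The proof is a count of entropy. After seeing the channel output, the relay lacks $\beta$ bits per symbol about the codewords. Each of the $L$ checks reveals about $\alpha$ bits per symbol, and the labels extract the remaining $\beta-L\alpha$. For a fine alphabet this is at least $LR_{\mathrm{CF}}-C-o(1)$.

Three parts of the argument in [1] are no longer needed. Our comments refer to the arXiv version.

1. *The lattice machinery.* The existence of good nested lattices, dithering and the compute-and-forward theorem [2]–[4] are replaced by the union bound in Lemma 2.

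2. *Decoding by the eavesdropper.* Step a) of the appendix of [1] asserts, without proof, that the relay can recover the codewords once it knows the messages. At the claimed rate the bins have sum rate $C$, so this asks binned copies of one lattice code to reach the MAC sum capacity. Lemma 3 needs no such statement.

3. *The multicast downlink.* Equation (23) of [1] assumes that the rate $\max_{\|\omega\|\le1}\min_\ell\frac12\log(1+P(\omega'\mathsf h_\ell)^2)$ is at least $R_{\mathrm{CF}}$. This can fail. Take $P=5$ and $\mathsf H=A=\left(\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right)$. The choice $b=e_i$ in (2) gives $R_{\mathrm{CF}}\ge\frac12\log5$, and $C=\frac12\log96$, so the secrecy rate is positive. Users 1 and 3, however, limit the multicast rate to $\frac12\log3.5$. With linear labels the relay forwards only message-sized symbols, and time division suffices.

## VI. Conclusion

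We have proved the achievable secrecy rate of [1] for constant, known, reciprocal Gaussian links and an honest but curious relay. The proof uses an entropy estimate for one channel use and two elementary hashing arguments. The same code gives strong secrecy. We make no claim that the rate is optimal or that the code is computationally efficient.

## Appendix

We prove Theorem 1. Besides basic entropy inequalities, Chernoff's bound and Bertrand's postulate, we use two classical facts.

- The entropy of $\mathrm{Bin}(4m,\frac12)$ is $\frac12\log(2\pi em)+o(1)$ as $m\to\infty$; see, e.g., [17].
- At any fixed rate below its capacity, a scalar Gaussian channel has codes that meet the power constraint and have negligible maximal error probability [18, Ch. 7].

Rate zero is trivial, and the set of achievable rates is closed by a diagonal argument. We therefore fix a rate $R$ with $0<R<R_{\mathrm{CF}}-C/L$.

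### A. Choice of the Alphabet

**Lemma 1.** *For large $m$ and all $\ell$, we have $LR<\beta-L\alpha\le C_\ell$.*

*Proof.* Put $\rho=\frac12\log(2\pi em)$. Since $\gamma^2m<P$ and the Gaussian law maximizes entropy, $I(\tau;\xi)\le C$. Hence $\beta\ge L\rho-C-o(1)$.

Let $b$ attain the maximum in (2) for $a_i$. The variable

$$\nu=a_i'\tau-b'\xi/\gamma=(a_i-\mathsf H'b)'\tau-b'z/\gamma$$

has variance $m\|a_i-\mathsf H'b\|^2+(m+1)\|b\|^2/P\le(m+1)2^{-2R_{\mathrm{CF}}}$. Let $u$ be independent and uniform on $[0,1)$. Since $a_i'\tau$ is an integer,

$$H(a_i'\tau\mid\xi)=h(a_i'\tau+u\mid\xi)\le h(\nu+u)\le\tfrac12\log\Big(2\pi e\big((m+1)2^{-2R_{\mathrm{CF}}}+\tfrac1{12}\big)\Big).$$

Thus $\alpha\le\rho-R_{\mathrm{CF}}+o(1)$ and $\beta-L\alpha\ge LR_{\mathrm{CF}}-C-o(1)$. This proves the first inequality.

For the second, $A\tau$ and $\tau_\ell$ determine $\tau$, so $\beta\le(L-1)\alpha+H(\tau_\ell)$. Some $a_i$ has a nonzero $\ell$-th entry, so

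$$\alpha\ge H\big(a_i'\tau\mid\xi,(\tau_j)_{j\ne\ell}\big)=H\big(\tau_\ell\mid\xi,(\tau_j)_{j\ne\ell}\big)\ge H(\tau_\ell)-C_\ell .$$

Together these give $\beta-L\alpha\le H(\tau_\ell)-\alpha\le C_\ell$. ∎

Fix such an $m$, and define $\epsilon>0$ by $(2L+2)\epsilon=\beta-L\alpha-LR$. Choose primes with

$$2^{n(\alpha+2\epsilon)}\le p\le2^{n(\alpha+2\epsilon)+1},\qquad 2^{nR}\le q\le2^{nR+1}.$$

Both primes grow with $n$, while the alphabet and $A$ stay fixed. For large $n$ we therefore have $p>4m\max_i\|a_i\|_1$ and $q>\max\{4m,\|c\|_\infty\}$.

### B. Computation at the Relay

Call $(t,y)$ *good* if it is typical and every typical $(\tilde t,y)$ with $\tilde tg\equiv tg\pmod p$ satisfies $A\tilde t=At$. Otherwise call it *bad*.

**Lemma 2.** *There is a choice of $g$ for which $\mathbb P\big((T,Y)\text{ is bad}\big)$ is negligible.*

*Proof.* After taking logarithms in (4) and (5), each of (3)–(5) bounds a sum of $n$ i.i.d. nonnegative terms and holds strictly in expectation. The terms have a finite exponential moment: those in (3) are bounded, and $\mathbb E[1/\mathbb P(V\mid\xi)]\le k$ for any variable $V$ with $k$ values. By Chernoff's bound, $(T,Y)$ is atypical with negligible probability.

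Fix a typical $(t,y)$ and draw $g$ uniformly. By (4), the vector $a_i'\tilde t$ takes at most $2^{n(\alpha+\epsilon)}$ values over all typical $(\tilde t,y)$. Each value $v\ne a_i't$ also differs from $a_i't$ modulo $p$, so $vg\equiv a_i'tg$ has probability $1/p$. Hence $(t,y)$ is bad with probability at most

$$(L-1)2^{n(\alpha+\epsilon)}/p\le(L-1)2^{-n\epsilon}.$$

Average over $(T,Y)$ and choose a $g$ that does no worse than the mean. ∎

### C. Secrecy of the Labels

Fix this $g$, and let $U$ be the uniform law on $\mathbb F_q^L$.

**Lemma 3.** *There is a choice of $f=(f_1,\dots,f_L)$ for which $\Delta(\mathbb P_{WSY},\,U\times\mathbb P_{SY})$ is negligible.*

*Proof.* Draw the $f_\ell$ independently and uniformly, and put $\phi(t)=(t_\ell f_\ell\bmod q)_{\ell=1}^L$. Fix $y$, and let $G_s$ be the set of $t$ such that $(t,y)$ is good and $tg\equiv s\pmod p$. These sets do not depend on $f$.

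Let $t\ne\tilde t$ lie in $G_s$. Then $A(t-\tilde t)=0$, so by (1) a nonzero column of $t-\tilde t$ has no zero entry. Since $q>4m$, *every row* of $t-\tilde t$ is nonzero modulo $q$. The $L$ products $(t_\ell-\tilde t_\ell)f_\ell$ are therefore independent and uniform, and

$$\Pr\nolimits_f\big(\phi(t)=\phi(\tilde t)\big)=q^{-L}. \tag{7}$$

Define

$$D(s,w)=\sum_{t\in G_s}\pi(t\mid y)\big(\mathbf 1\{\phi(t)=w\}-q^{-L}\big).$$

Expanding the square and using (7) to remove the terms with $t\neq\tilde t$, we get

$$\begin{aligned}
\mathbb E_f\sum_{s,w}D(s,w)^2&=\sum_s\sum_{t,\tilde t\in G_s}\pi(t\mid y)\,\pi(\tilde t\mid y)\Big(\Pr\nolimits_f\big(\phi(t)=\phi(\tilde t)\big)-q^{-L}\Big)\\
&\le\sum_s\sum_{t\in G_s}\pi(t\mid y)^2\ \le\ 2^{-n(\beta-\epsilon)},
\end{aligned}$$

where the last step uses (5). There are $(pq)^L$ pairs $(s,w)$. By the Cauchy–Schwarz inequality and the choice of $\epsilon$,

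$$\mathbb E_f\sum_{s,w}|D(s,w)|\le\big((pq)^L\,2^{-n(\beta-\epsilon)}\big)^{1/2}\le2^{L-n\epsilon/2}.$$

Now $D$ is the contribution of the good $t$ to $\mathbb P_{WS|y}-U\times\mathbb P_{S|y}$. The bad $t$ add at most $\mathbb P(\text{bad}\mid y)$ to the total variation distance. Averaging over $y$ gives

$$\mathbb E_f\,\Delta(\mathbb P_{WSY},\,U\times\mathbb P_{SY})\le2^{L-n\epsilon/2}+\mathbb P(\text{bad}),$$

which is negligible by Lemma 2. Choose an $f$ that does no worse than the mean. ∎

### D. Proof of Theorem 1

Fix this $f$. By Lemmas 2 and 3, the quantity

$$d=\Delta\big(\mathbb P_{WY|S=s},\,U\times\mathbb P_{Y|S=s}\big)+\mathbb P(\text{bad}\mid S=s)$$

has negligible mean over $s\sim\mathbb P_S$. Fix an $s$ of positive probability for which $d$ is negligible. The code is now specified.

In the reference experiment the rows of $T$ are independent, and $(S_\ell,W_\ell)$ depends only on $T_\ell$. Given $S=s$ and $W=w$, the rows are therefore independent and have exactly the laws used by the encoders. The code differs from $\mathbb P(\,\cdot\mid S=s)$ in only two ways: $W$ has law $U$, and a user stays silent if its codeword violates (3).

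Couple the two versions of $W$ optimally. When they agree, use the same $T$ and the same noise. Then, except with probability at most $d$, the code and the conditioned experiment produce the same $(W,T,Y)$, and $(T,Y)$ is good.

*Reliability.* On this event $Tg\equiv s\pmod p$ and $T_jf_j\equiv W_j\pmod q$. Since $(T,Y)$ is good, the relay finds a $\tilde T$ with $A\tilde T=AT$. Each slot for user $\ell$ is a scalar Gaussian channel of capacity $C_\ell$. Its rate $(\log q)/\lfloor n/L\rfloor$ tends to $LR$, and $LR<C_\ell$ by Lemma 1. Except with negligible probability, all $V_{\ell j}$ are thus received correctly, and (6) gives every message to every user.

*Secrecy.* By the triangle inequality, the law of $(W,Y)$ under the code is within $2d$ of $U\times\mathbb P_{Y|S=s}$. So $(W,Y)$ can be coupled to a pair $(W^*,Y^*)$ with this product law such that the two agree except with probability at most $2d$. Let $J$ be the indicator of agreement. Then

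$$\begin{aligned}
L\log q=H(W^*\mid Y^*)&\le H(J)+2dL\log q+\Pr(J=1)\,H(W\mid Y,J=1)\\
&\le H(J)+2dL\log q+H(W\mid Y).
\end{aligned}$$

Under the code $H(W)=L\log q$. Hence $I(W;Y)\le H(J)+2dL\log q$, which is negligible because $\log q=O(n)$. Finally, $q\ge2^{nR}$, so the rate $R$ is achievable. ∎
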